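# Exploration and Priors for Borel MDPs: Exact Limits of Bayesian Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markov decision process on compact spaces. Its kernel is an unknown member of a class that is weakly equicontinuous, uniformly mixing, and has positive densities. Mrani-Zentar and Yüksel showed that, under a fixed exhaustive exploration policy, the posterior identifies prior-almost every kernel. We ask when one prior on the class can identify every kernel under a whole family of exploration policies. We first construct a compact class with jointly continuous densities on which every prior fails. For each prior of full support there is a kernel such that, when its optimal action is mixed with uniform exploration, the posterior converges almost surely to a wrong kernel. The cost of the alternating adaptive policy of those authors then tends to the worst possible value. We then obtain an exact criterion. An analytic family of state-independent exhaustive policies admits, for every such class, a prior that identifies every kernel almost surely if and only if its members have finite relative entropy with respect to one measure. In particular, one prior can always serve all exhaustive stationary policies if and only if the action space is finite. For exploration densities on $[0,1]$, the threshold in the scale $L(\log L)^p$ is $p=1$.

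## 1. Introduction

A Bayesian controller with an unknown transition kernel chooses a prior and an exploration policy. The policy cancels from Bayes' formula, so these choices appear to be separate. This paper determines when they can be separated.

Mrani-Zentar and Yüksel [14] study Bayesian learning for Borel MDPs without a parametrization. They call a policy *exhaustive* if its invariant measure charges every nonempty open set. Under compactness and ergodicity conditions, they show that such a policy lets the posterior locate the kernel in the uniform bounded Lipschitz metric [14, Theorem 3.10]. From this they derive a near optimal adaptive policy [14, Theorem 3.12]. Their only condition on the prior is that its support contain the true kernel. Their argument, like Doob's [2], is carried out under the joint law of the kernel and the data. It therefore covers prior-almost every kernel once the policy is fixed.

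That a particular prior can fail at a point of its support has been known since Freedman [5]; see also [1], and [6] for a recent bandit example. The usual remedy is a better prior, for instance one satisfying the Kullback–Leibler condition of Schwartz [17] or one of its variants [7, 11, 19]. The closest work on the role of the design is by Robins and Ritov [16] and by Ritov, Bickel, Gamst and Kleijn [15]. They show that procedures which ignore the sampling design, including Bayes procedures with design-independent priors, cannot be uniformly consistent in certain models. Their obstruction uses regression functions whose roughness grows with the sample size.

We obtain failure for every prior on a compact class, at a fixed kernel and a fixed policy, with probability one. We also characterize the families of state-independent policies for which such a failure can occur. The criterion is the one that Kieffer [10] found for weakly universal coding of finite-entropy sources on a countable alphabet; see also [8]. To our knowledge, it has not previously been shown to govern posterior consistency.

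### 1.1. Notation

(i) $\mathcal P(S)$ is the set of Borel probability measures on $S$, with the weak topology. (ii) $D(\cdot\|\cdot)$ is relative entropy, and $\|\cdot\|_{TV}$ takes values in $[0,2]$ on differences of probability measures. (iii) $\rho$ is the bounded Lipschitz metric, defined by the functions with $\|g\|_{BL}=\|g\|_\infty+\mathrm{Lip}(g)\le1$. (iv) For kernels, we write $Mg(z)=\int g(y)M(dy|z)$ and
$$\bar\rho(M,M')=\sup_z\rho\big(M(\cdot|z),M'(\cdot|z)\big).$$
(v) A set is *analytic* if it is a continuous image of a Polish space. Every nonempty Borel subset of a Polish space is analytic.

### 1.2. Problem Definition

The state space $\mathbb X$ and the action space $\mathbb U$ are compact metric spaces, and $Z_t=(X_t,U_t)$. The initial state has a fixed law $\mu$. The true kernel $\mathcal T$ belongs to a known class $\mathbb M$, metrized by $\bar\rho$. We call $\mathbb M$ *regular* if it satisfies the following.

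**Assumption 1.1.**

(a) $\sup_{M\in\mathbb M}\rho(M(\cdot|z),M(\cdot|z'))\to0$ as $d(z,z')\to0$.

(b) For some $\beta<1$, $\|M(\cdot|z)-M(\cdot|z')\|_{TV}\le2\beta$ for all $M,z,z'$.

(c) The kernels have densities $f_M(y|z)$ with respect to some $\psi\in\mathcal P(\mathbb X)$ of full support. These are jointly Borel in $(M,z,y)$, and $f_M(\cdot|z)>0$ $\psi$-a.e.

Parts (a) and (b) are Assumptions 2.13 and 2.21 of [14]. Part (c) makes the posterior unambiguous under every kernel in the class. For a prior $\Theta\in\mathcal P(\mathbb M)$, it is
$$\Theta_n(A)=\frac{\int_AL_n(M)\,\Theta(dM)}{\int_{\mathbb M}L_n(M)\,\Theta(dM)},\qquad L_n(M)=\prod_{t<n}f_M(X_{t+1}|Z_t).$$

Let $\Gamma_S$ be the set of randomized stationary policies, and let $P^{\mathcal T,\gamma}$ be the law of the process. By (b), under $\gamma\in\Gamma_S$ the chain $Z_t$ is uniformly ergodic, with an invariant law $\pi=\pi_X\otimes\gamma$. The strong law of large numbers therefore holds for $\pi$-integrable functions from every initial law [13, Theorem 17.1.7].

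By (c), $\pi_X$ is equivalent to $\psi$, so whether $\gamma$ is exhaustive does not depend on $\mathcal T$. We regard $\gamma\in\mathcal P(\mathbb U)$ as the policy that draws actions independently from $\gamma$. It is exhaustive exactly when it has full support.

**Definition 1.2.** A prior *identifies $\mathbb M$ under $\gamma$* if, for every $\mathcal T\in\mathbb M$ and $\epsilon>0$,
$$\Theta_n\{M:\bar\rho(M,\mathcal T)>\epsilon\}\to0\qquad P^{\mathcal T,\gamma}\text{-a.s.}$$

**Definition 1.3.** A family $\mathcal G\subset\mathcal P(\mathbb U)$ is *entropy dominated* if there is $\lambda\in\mathcal P(\mathbb U)$ with $D(\gamma\|\lambda)<\infty$ for all $\gamma\in\mathcal G$.

### 1.3. Contributions

- **A class on which every prior fails.** Theorem 3.1 exhibits a compact regular class, consisting of a one-parameter family and one further kernel. On it, no prior identifies every kernel under all mixtures of an optimal action with uniform exploration. Corollary 3.3 shows that the adaptive policy of [14], run with such exploration, can approach the worst possible cost. Thus the support condition of [14] cannot be replaced by any condition on the prior alone that yields identification of every kernel under every exhaustive policy.

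- **An exact criterion.** Theorem 4.1 concerns analytic families of full-support action laws. It shows that every regular class has a prior that identifies it under the whole family if and only if the family is entropy dominated. Necessity builds a compact class from the family itself. Sufficiency extends to state-dependent policies and gives exponential convergence.

- **Sharp thresholds.** Corollary 4.4 gives the thresholds for the action space, for the integrability of exploration densities, and for $\eta$-greedy exploration.

## 2. Supporting Results: Entropy Domination and Tests on Kernels

### 2.1. Entropy domination

We use the Donsker–Varadhan formula on a compact metric space [3, Lemma 1.4.3]:
$$D(P\|Q)=\sup_{\varphi\text{ continuous}}\Big\{\int\varphi\,dP-\log\int e^\varphi\,dQ\Big\}.\tag{2.1}$$
In particular, $D$ is lower semicontinuous. On any measurable space, the expression in braces is at most $D(P\|Q)$ for every $P$-integrable $\varphi$.

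A countable union of entropy dominated families is entropy dominated, since $D(\gamma\|\sum_j2^{-j}\lambda_j)\le D(\gamma\|\lambda_k)+k\log2$. The next lemma is a form of the redundancy–capacity theorem; compare [9].

**Lemma 2.1.** *Suppose that $\mathcal H\subset\mathcal P(\mathbb U)$ is not entropy dominated, and let $K>0$. Then there are $\gamma_1,\dots,\gamma_m\in\mathcal H$, a convex combination $\nu$ of them, and continuous functions $\varphi_i\ge0$ such that*
$$\int\varphi_i\,d\gamma_i=K,\qquad\int e^{\varphi_i}\,d\nu\le2,\qquad i=1,\dots,m.$$

**Proof.** The sets $\{\lambda:D(\gamma\|\lambda)\le K+1\}$, $\gamma\in\mathcal H$, are compact and have empty intersection. Hence finitely many of them, indexed by $\gamma_1,\dots,\gamma_m$, have empty intersection.

For a probability vector $w$, put $\nu_w=\sum_iw_i\gamma_i$ and $I(w)=\sum_iw_iD(\gamma_i\|\nu_w)$. The function $I$ is continuous, because all densities with respect to $\sum_i\gamma_i$ are bounded. Let $w$ maximize it, and let $w'=(1-s)w+se_i$ with $0<s<1$. Since $\sum_jw_jD(\gamma_j\|\nu_{w'})=I(w)+D(\nu_w\|\nu_{w'})$, we have
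$$I(w)\ge I(w')\ge(1-s)I(w)+sD(\gamma_i\|\nu_{w'}).$$
Letting $s\downarrow0$ gives $D(\gamma_i\|\nu_w)\le I(w)$ for every $i$. Consequently $I(w)>K+1$, and $D(\gamma_i\|\nu_w)=I(w)$ whenever $w_i>0$.

Discard the indices with $w_i=0$, and put $\nu=\nu_w$. By (2.1), there are continuous $\tilde\varphi_i$ with $\int e^{\tilde\varphi_i}d\nu=1$ and $\int\tilde\varphi_i\,d\gamma_i>K$. Take $\varphi_i=t_i\tilde\varphi_i^+$, with $t_i\in(0,1]$ chosen so that $\int\varphi_i\,d\gamma_i=K$. Then $e^{\varphi_i}\le1+e^{\tilde\varphi_i}$. $\diamond$

Let $V$ be the countable set of finite words of positive integers, including the empty word. We write $v\prec\sigma$ if $v$ is a prefix of the infinite word $\sigma$.

**Lemma 2.2.** *Let $\mathcal G\subset\mathcal P(\mathbb U)$ be analytic and not entropy dominated, and let $K_v>0$, $v\in V$, be given. Then there exist:*

- *a tree $\mathcal S\subset V$, in which each node $v$ has children $v1,\dots,vm_v$ with $1\le m_v<\infty$;*
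- *a continuous function $\varphi_{vi}\ge0$ on $\mathbb U$ for each child $vi$;*
- *a law $\gamma_\sigma\in\mathcal G$ for each infinite branch $\sigma$ of $\mathcal S$;*

*with the following properties.*

*(i) If $vi\prec\sigma$, then $|\int\varphi_{vi}\,d\gamma_\sigma-K_v|\le1$.*

*(ii) Let $v\in\mathcal S$, and let $R$ be a convex combination of $1,e^{\varphi_{v1}},\dots,e^{\varphi_{vm_v}}$. Then some child $vi$ satisfies $\int R\,d\gamma_\sigma\le3$ for all branches $\sigma\succ vi$.*

**Proof.** See the Appendix.

### 2.2. Tests on kernels

A *test* is a quadruple $\tau=(O,g,a,b)$, where $O\subset\mathbb X\times\mathbb U$ is nonempty and open, $\|g\|_{BL}\le1$, and $a<b$. It defines the disjoint sets
$$A_\tau=\{M:Mg\le a\text{ on }O\},\qquad B_\tau=\{M:Mg\ge b\text{ on }O\}.$$

**Lemma 2.3.** *Suppose that Assumption 1.1(a) holds. For each $\epsilon>0$ there is a finite set of tests with the following property. Whenever $M,\mathcal T\in\mathbb M$ and $\bar\rho(M,\mathcal T)>\epsilon$, one of these tests has $\mathcal T\in A_\tau$ and $M\in B_\tau$.*

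**Proof.** Let $\delta=\epsilon/8$. Cover $\mathbb X\times\mathbb U$ by finitely many open sets $O_l\ni z_l$ on which $\rho(M(\cdot|z),M(\cdot|z_l))\le\delta$ for all $M\in\mathbb M$. By the Arzelà–Ascoli theorem, the bounded Lipschitz unit ball has a finite $\delta$-net in the supremum norm.

If $\bar\rho(M,\mathcal T)>8\delta$, then $Mg(z_l)-\mathcal Tg(z_l)>4\delta$ for some $l$ and some $g$ in the net. Choose $a\in\delta\mathbb Z$ with $\mathcal Tg(z_l)+\delta\le a<\mathcal Tg(z_l)+2\delta$. Then $(O_l,g,a,a+\delta)$ is the required test. Only finitely many values of $a$ occur. $\diamond$

**Remark 2.4.** Empirical learning needs no knowledge of the policy. For each test in Lemma 2.3, reject $B_\tau$ if the average of $g(X_{t+1})$ over the visits of $Z_t$ to $O$ is below $(a+b)/2$. Under any exhaustive policy on a regular class, this average converges almost surely to the $\pi$-average of $\mathcal Tg$ over $O$. Eventually $\mathcal T$ is retained and every kernel farther than $\epsilon$ from it is rejected. The failures below are therefore caused by the posterior, not by a lack of information.

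## 3. Bayesian Learning: A Class on Which Every Prior Fails

### 3.1. Failure of identifiability

Let $\mathbb X=[0,1]\cup\{2,3\}$, $\mathbb U=[0,1]$ and $c(x,u)=\mathbf 1\{x=3\}$. The kernels below do not depend on $x$. We give their densities with respect to $\mathrm{Leb}+\delta_2+\delta_3$, which can be normalized to give $\psi$.

For $\theta\in[0,\frac12]$, define $M_\theta$ by
$$f_\theta(y|u)=\frac{y}{1+|u-\theta|\exp(y^{-3})}\quad(0<y\le1),\qquad f_\theta(3|u)=\frac{1+|u-\theta|}{8}.$$
Set $f_\theta(0|u)=0$, and put the remaining mass at $2$. Define $M_*$ by
$$f_*(y|u)=y\quad(0\le y\le1),\qquad f_*(2|u)=\frac{2+u}8,\qquad f_*(3|u)=\frac{2-u}8.$$
Let $\mathbb M_0=\{M_\theta:0\le\theta\le\frac12\}$ and $\mathbb M=\mathbb M_0\cup\{M_*\}$.

The densities are jointly continuous in $(\theta,u,y)$, including at $y=0$, because $0\le f_\theta(y|u)\le y$ on $[0,1]$. Every kernel dominates the full-support measure
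$$\frac{y\,dy}{1+\exp(y^{-3})}+\tfrac14\delta_2+\tfrac18\delta_3.$$
Thus $\mathbb M$ is compact and regular, with $\beta=5/8$. It also has the bounded equicontinuous densities and the minorization considered in [14].

We record two further facts:
$$f_*\ge\tfrac14f_\theta,\qquad\bar\rho(M_\theta,M_*)\ge\tfrac1{32}.\tag{3.1}$$
The first follows from $f_\theta(2|u)\le\frac78$ and $f_\theta(3|u)\le\frac14$. For the second, take $u=1$ and $g=\frac12\mathbf 1_{\{3\}}$.

Under $M_\theta$, the action $\theta$ is optimal, with average cost $1/8$. The action $1$ is worst, with average cost $(2-\theta)/8$. Under $M_*$, the action $1$ is optimal. Consider the policies
$$\gamma_{\theta,\eta}=(1-\eta)\delta_\theta+\eta\,\mathrm{Leb},\qquad0<\eta<1.$$
These are exhaustive, and they are mixtures of the kind used in [14, Theorem 3.8]. Under each of them, the states $X_1,X_2,\dots$ are i.i.d.

**Theorem 3.1.** *Let $\Theta$ be any prior on $\mathbb M$ with $\Theta(\{M_*\})>0$. For Lebesgue-almost every $\theta\in[0,\frac12]$ and every $\eta\in(0,1)$, almost surely under $P^{M_\theta,\gamma_{\theta,\eta}}$,*
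$$\Theta_n(\{M_*\})\ge1-\exp(-n^{6/5}/4)\quad\text{for all large }n.$$
*Consequently, no prior identifies $\mathbb M$ under all the policies $\gamma_{\theta,\eta}$, even for one fixed $\eta$.*

**Proof.** **Step 1** [*Choice of $\theta$*]. Regard the restriction of $\Theta$ to $\mathbb M_0$ as a measure on $[0,\frac12]$. By Tonelli's theorem,
$$C(\theta):=\int|\theta-\theta'|^{-1/2}\,\Theta(d\theta')<\infty$$
for almost every $\theta$. Fix such a $\theta$, and use the policy $\gamma=\gamma_{\theta,\eta}$ throughout.

**Step 2** [*An event that nearby kernels cannot explain*]. Let
$$E_n=\{U_t=\theta\text{ and }X_{t+1}\le n^{-2/5}\text{ for some }t<n\}.$$
Since $f_\theta(y|\theta)=y$ on $[0,1]$,
$$P^{M_\theta,\gamma}(E_n^c)\le\exp\big(-(1-\eta)n^{1/5}/2\big).$$
This is summable, so $E_n$ holds for all large $n$ almost surely. On the other hand, $1/(1+s)\le s^{-1/2}$ gives
$$P^{M_{\theta'},\gamma}(E_n)\le n\,|\theta-\theta'|^{-1/2}\exp(-n^{6/5}/2).$$

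**Step 3** [*Posterior odds*]. By (3.1), $L_n(M_*)\ge4^{-n}L_n(M_\theta)$. A change of measure now gives
$$E^{M_\theta,\gamma}\left[\frac{\Theta_n(\mathbb M_0)}{\Theta_n(\{M_*\})}\mathbf 1_{E_n}\right]\le\frac{4^n}{\Theta(\{M_*\})}\int P^{M_{\theta'},\gamma}(E_n)\,\Theta(d\theta')\le\frac{n4^nC(\theta)}{\Theta(\{M_*\})}e^{-n^{6/5}/2}.$$
The right side remains summable after multiplication by $e^{n^{6/5}/4}$. Markov's inequality and the Borel–Cantelli lemma prove the first claim.

Finally, a prior with $\Theta(\{M_*\})=0$ fails at the isolated kernel $M_*$. $\diamond$

**Remark 3.2.** Every prior of full support satisfies the hypothesis of Theorem 3.1 and has $M_\theta$ in its support. Thus [14, Theorem 3.10] is false if read as a statement about each kernel in the support, and on this class no choice of prior repairs it. The prior-almost-sure statement for a fixed policy is unaffected, since $\Theta(\{M_\theta\})=0$ for the kernel chosen above.

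### 3.2. Failure of adaptive control

The policy of [14, Section 3.2.1] alternates $n_e$ steps of exploration with $n_a$ steps of exploitation. Its first estimate is the point of an $\epsilon$-net whose bin has the largest posterior mass. Later estimates are confined to within $\epsilon$ of the first. During exploitation it applies a stationary policy that is optimal for the current estimate.

**Corollary 3.3.** *Let $\Theta,\theta,\eta$ be as in Theorem 3.1, and let $\epsilon<1/32$. Run this adaptive policy on $M_\theta$ with exploration policy $\gamma_{\theta,\eta}$. As $n_e\to\infty$ and $n_e/n_a\to0$, its average cost tends to $(2-\theta)/8$. This is the largest cost of any policy, and it exceeds the optimum by at least $1/16$.*

**Proof.** By (3.1), every $\epsilon$-net contains $M_*$, and the bin of $M_*$ is $\{M_*\}$. By Theorem 3.1, the first estimate is $M_*$ with a probability $p$ that tends to one. On that event, all later estimates are $M_*$ as well.

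An optimal stationary policy for $M_*$ uses $u=1$ at $\psi$-almost every state. The average cost is therefore at least
$$p\,\frac{n_a}{n_e+n_a}\,\frac{2-\theta}8.$$
No policy has cost above $(2-\theta)/8$, because $f_\theta(3|u)\le(2-\theta)/8$ for all $u$. $\diamond$

## 4. Bayesian Learning: An Exact Criterion on Exploration

**Theorem 4.1.** *Let $\mathbb U$ be a compact metric space, and let $\mathcal G\subset\mathcal P(\mathbb U)$ be an analytic family of laws with full support. The following are equivalent.*

*(a) $\mathcal G$ is entropy dominated.*

*(b) For every compact metric space $\mathbb X$, initial law $\mu$ and regular class $\mathbb M$, some prior on $\mathbb M$ identifies $\mathbb M$ under every $\gamma\in\mathcal G$.*

*(c) The same holds for every compact regular class on $\mathbb X=[0,1]$ whose kernels do not depend on the state.*

Clearly (b) implies (c). Theorem 4.2 shows that (c) implies (a), and Theorem 4.3 shows that (a) implies (b).

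### 4.1. Necessity

**Theorem 4.2.** *Let $\mathcal G$ be as in Theorem 4.1, and suppose that it is not entropy dominated. Then there is a compact regular class $\mathbb M=\mathbb M_0\cup\{M_*\}$ of state-independent kernels on $[0,1]$, with $\beta=1/2$ and $M_*$ isolated, that has the following property. For every prior with $\Theta(\{M_*\})>0$, there are $\mathcal T\in\mathbb M_0$ and $\gamma\in\mathcal G$ such that*
$$\limsup_{n\to\infty}\Theta_n(\{M_*\})=1\qquad P^{\mathcal T,\gamma}\text{-a.s.}$$
*In particular, no prior identifies $\mathbb M$ under every $\gamma\in\mathcal G$.*

The proof arranges that $\mathcal T$ has finite divergence from $M_*$, but infinite divergence from the prior average of $\mathbb M_0$. Single observations then overturn the accumulated evidence infinitely often.

**Proof.** **Step 1** [*The class*]. Enumerate $V=\{v_1,v_2,\dots\}$, and add a symbol $v_0$. Put $a_{v_j}=2^{-j-1}$ for $j\ge0$, and apply Lemma 2.2 with $K_v=1/a_v$.

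Identify the interval $(2^{-j-1},2^{-j})$ with $\{v_j\}\times\mathbb R$ by a homeomorphism. Apart from a countable set that will carry no mass, a state is then a pair $(v,y)$.

For a branch $\sigma$, set $s_{\sigma,v}=\varphi_{vi}$ if $vi\prec\sigma$. Set $s_{\sigma,v}=0$ for all other $v$, including $v_0$. Given the action $u$, each kernel first draws $v$ with probability $a_v$, and then draws $y$ as follows.

- Under $M_\sigma$, $y\sim N(s_{\sigma,v}(u),1)$.
- Under $M_*$, $y$ is standard Cauchy if $v\ne v_0$, and $y\sim N(0,1)$ if $v=v_0$.

Let $\mathbb M_0$ be the set of all $M_\sigma$.

The set of branches is compact. Each $s_{\sigma,v}$ is continuous in $u$ and depends on finitely many letters of $\sigma$, and $\sum_va_v=1$. Hence $(\sigma,u)\mapsto M_\sigma(\cdot|u)$ is uniformly continuous in total variation. It follows that $\mathbb M_0$ is compact and equicontinuous. Since $M_*\notin\mathbb M_0$, the kernel $M_*$ is isolated.

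The common component $v_0$ gives $\beta=1/2$. Take $\psi=M_*$, which does not depend on $u$. All densities are then positive. For each $v$, a kernel $M\in\mathbb M_0$ determines its mean function $s_{M,v}$. This function takes one of finitely many values, each on a closed set of kernels, so the densities are jointly Borel. Thus $\mathbb M$ is regular.

**Step 2** [*Choice of kernel and policy*]. If $\Theta(\mathbb M_0)=0$, there is nothing to prove. Otherwise, let $\Theta^0=\Theta(\cdot\,|\mathbb M_0)$, and define
$$R_v(u)=\int e^{s_{M,v}(u)}\,\Theta^0(dM),\qquad v\in\mathcal S.$$
This is a convex combination of the kind in Lemma 2.2(ii). Starting from the root, choose at each node $v$ the child which that lemma supplies for $R_v$. This gives a branch $\sigma$. With $\mathcal T=M_\sigma$ and $\gamma=\gamma_\sigma$,
$$\Big|\int s_{\sigma,v}\,d\gamma-K_v\Big|\le1,\qquad\int R_v\,d\gamma\le3\qquad\text{for all }v\prec\sigma.\tag{4.1}$$
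Under $P^{\mathcal T,\gamma}$, the pairs $W_t=(U_t,X_{t+1})$ are i.i.d.

**Step 3** [*Finite divergence from $M_*$*]. For $s\ge0$ and $Y\sim N(s,1)$,
$$D(N(s,1)\|\mathrm{Cauchy})=\log\frac{\pi}{\sqrt{2\pi e}}+E\log(1+Y^2)\le2\log(2+s).$$
By Jensen's inequality and (4.1),
$$\int D(\mathcal T(\cdot|u)\|M_*)\,\gamma(du)\le2\sum_va_v\log(3+1/a_v)<\infty.$$
The strong law then gives a constant $C$ such that, almost surely,
$$L_n(\mathcal T)/L_n(M_*)\le e^{Cn}\quad\text{for all large }n.\tag{4.2}$$

**Step 4** [*Infinite divergence from the prior average*]. Let $\bar M=\int M\,\Theta^0(dM)$, with density $\bar f$. This kernel also draws $v$ with probability $a_v$. Its conditional law $Q_{v,u}$ of $y$ satisfies $\int e^y\,dQ_{v,u}=e^{1/2}R_v(u)$. The inequality following (2.1), applied to $\varphi(y)=y$, gives
$$D\big(N(s_{\sigma,v}(u),1)\,\|\,Q_{v,u}\big)\ge s_{\sigma,v}(u)-\tfrac12-\log R_v(u).$$
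For $v\prec\sigma$, the $\gamma$-integral of the right side is at least $K_v-3$, by (4.1) and Jensen's inequality. The other components contribute nonnegative divergences. Therefore
$$\int D(\mathcal T(\cdot|u)\|\bar M(\cdot|u))\,\gamma(du)\ge\sum_{v\prec\sigma}(1-3a_v)=\infty.$$

The i.i.d. variables $\ell_t=\log(f_{\mathcal T}/\bar f)(X_{t+1}|U_t)$ thus satisfy $E\ell_t^+=\infty$. By the second Borel–Cantelli lemma,
$$\limsup_{n\to\infty}\ell_{n-1}/n=\infty\quad\text{a.s.}\tag{4.3}$$

**Step 5** [*Posterior odds*]. Let $\Lambda_n=\int L_n(M)/L_n(\mathcal T)\,\Theta^0(dM)$. For each $M$, the factors of the likelihood ratio are independent with mean one. Hence $E[\Lambda_n|W_{n-1}]=e^{-\ell_{n-1}}$, and $E[\Lambda_ne^{\ell_{n-1}}]=1$.

It follows that $\Lambda_n\le n^2e^{-\ell_{n-1}}$ for all large $n$, almost surely. Together with (4.2), this yields
$$\frac{\Theta_n(\mathbb M_0)}{\Theta_n(\{M_*\})}\le\frac{n^2e^{Cn-\ell_{n-1}}}{\Theta(\{M_*\})}\quad\text{for all large }n.$$
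By (4.3), the lower limit of the right side is zero.

As before, a prior with no mass at $M_*$ fails at $M_*$. $\diamond$

### 4.2. Sufficiency

For the matching result we allow state-dependent policies. The prior is an approximate maximizer of a weighted sum of Hellinger affinities. The use of affinities between mixtures goes back to Le Cam [12], and the supermartingale in Step 1 is akin to that of Walker [19].

We use Ekeland's principle [4] in the following form. If $F$ is bounded and continuous on a complete metric space and $\delta>0$, then some point $p$ satisfies $F(q)\le F(p)+\delta\,d(p,q)$ for all $q$.

**Theorem 4.3.** *Let $\mathbb M$ be regular, and fix $\mu\in\mathcal P(\mathbb X)$ and $\lambda\in\Gamma_S$. There is a countably supported prior $\Theta$ with the following property. Let $\mathcal T\in\mathbb M$, and let $\gamma\in\Gamma_S$ be exhaustive. Suppose that $\gamma(\cdot|x)\ll\lambda(\cdot|x)$ for all $x$, and that*
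$$H:=\int D\big(\gamma(\cdot|x)\,\|\,\lambda(\cdot|x)\big)\,\pi_X(dx)<\infty,$$
*where $\pi$ is the invariant law under $(\mathcal T,\gamma)$. Then, for every $\epsilon>0$,*
$$\limsup_{n\to\infty}\frac1n\log\Theta_n\{M:\bar\rho(M,\mathcal T)>\epsilon\}<0\qquad P^{\mathcal T,\gamma}\text{-a.s.}$$

**Proof.** **Step 1** [*Affinities*]. Let $(\phi_j)_{j\ge1}$ be dense in $C(\mathbb X\times\mathbb U)$. Define the policies
$$\lambda_j(du|x)=\frac{e^{\phi_j(x,u)}}{c_j(x)}\lambda(du|x),\qquad c_j(x)=\int e^{\phi_j(x,u)}\lambda(du|x).$$
Let $Q_j$ be the law of the process with initial law $\mu$, policy $\lambda_j$ and the constant kernel $\psi$. Then $L_n(M)$ is the density of $P^{M,\lambda_j}$ with respect to $Q_j$ on histories up to $X_n$.

Take the countably many tests given by Lemma 2.3 for $\epsilon=1,\frac12,\frac13,\dots$. For such a test $\tau=(O,g,a,b)$, put
$$\kappa_\tau=(b-a)^2/8,\qquad N_n^\tau=\#\{t<n:Z_t\in O\}.$$
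For a nonnegative $m\in\ell^1(\mathbb M)$, put $L_n^m(A)=\sum_{M\in A}m(M)L_n(M)$, and define
$$F_{\tau,j,n}(m)=E_{Q_j}\Big[e^{\kappa_\tau N_n^\tau}\sqrt{L_n^m(A_\tau)\,L_n^m(B_\tau)}\Big].$$

The expression inside the expectation is a supermartingale in $n$. To see this, condition on the history through $Z_t$. In the next step, the square root is multiplied by $\sqrt{p_A(X_{t+1})p_B(X_{t+1})}$. Here $p_A$ and $p_B$ are mixtures of the densities $f_M(\cdot|Z_t)$ over $A_\tau$ and $B_\tau$, respectively. Always $\int\sqrt{p_Ap_B}\,d\psi\le1$. If $Z_t\in O$, then $\int|p_A-p_B|\,d\psi\ge b-a$, and so
$$\int\sqrt{p_Ap_B}\,d\psi\le\sqrt{1-(b-a)^2/4}\le e^{-\kappa_\tau}.$$
Consequently,
$$F_{\tau,j,n}(m)\le\sqrt{m(A_\tau)m(B_\tau)}\le\|m\|_1/2.$$

Each $F_{\tau,j,n}$ is nondecreasing in $m$ and homogeneous of degree one. It is also continuous, since the Cauchy–Schwarz inequality gives
$$|F_{\tau,j,n}(m)-F_{\tau,j,n}(m')|\le e^{\kappa_\tau n}\|m-m'\|_1^{1/2}\big(\|m\|_1^{1/2}+\|m'\|_1^{1/2}\big).$$

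**Step 2** [*The prior*]. Choose $w_\tau>0$ with $\sum_\tau w_\tau\le1$, and let
$$F=\sum_{\tau}\sum_{j,n\ge1}\frac{w_\tau2^{-j}}{2n^2}F_{\tau,j,n}.$$
The probability vectors in $\ell^1(\mathbb M)$ form a complete metric space, on which $F$ is continuous and $0\le F\le\frac12$. Let $\Theta$ be given by Ekeland's principle with $\delta=1/4$.

For any $\mathcal T\in\mathbb M$ and $s>0$, compare $\Theta$ with $(\Theta+s\delta_{\mathcal T})/(1+s)$, which is within $2s/(1+s)$ of it. By homogeneity,
$$F(\Theta+s\delta_{\mathcal T})\le(1+s)F(\Theta)+s/2\le F(\Theta)+s.$$
No summand of $F$ decreases when $s\delta_{\mathcal T}$ is added, so each one increases by at most $s$.

Suppose that $\mathcal T\in A_\tau$. Then $L_n^\Theta(B_\tau)$ is unchanged, and
$$\frac{\sqrt{L_n^\Theta(A_\tau)+sL_n(\mathcal T)}-\sqrt{L_n^\Theta(A_\tau)}}{s}\ge\frac{L_n(\mathcal T)}{2\sqrt{L_n^\Theta(\mathbb M)+sL_n(\mathcal T)}}.$$
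Letting $s\downarrow0$ and using monotone convergence, we obtain
$$E^{\mathcal T,\lambda_j}[\xi_n]\le\frac{2^{j+2}n^2}{w_\tau},\qquad\text{where }\xi_n=e^{\kappa_\tau N_n^\tau}\sqrt{\Theta_n(B_\tau)}.\tag{4.4}$$

**Step 3** [*Change of policy*]. Let $r_j(x,u)$ be a jointly measurable density of $\gamma(\cdot|x)$ with respect to $\lambda_j(\cdot|x)$. Put $D_n=\prod_{t<n}r_j(Z_t)$. Then
$$E^{\mathcal T,\gamma}[\xi_n/D_n]\le E^{\mathcal T,\lambda_j}[\xi_n].$$
By (4.4) and the Borel–Cantelli lemma, $\xi_n\le n^4D_n$ for all large $n$, $P^{\mathcal T,\gamma}$-almost surely.

The function $\log r_j$ is $\pi$-integrable because $H<\infty$. The strong law gives $N_n^\tau/n\to\pi(O)$ and $n^{-1}\log D_n\to H_j$, where
$$H_j=H-\int\phi_j\,d\pi+\int\log c_j\,d\pi_X\le H-\Big(\int\phi_j\,d\pi-\log\int e^{\phi_j}\,d(\pi_X\otimes\lambda)\Big).$$
The inequality is Jensen's. Since $H=D(\pi\|\pi_X\otimes\lambda)$, formula (2.1) shows that $\inf_jH_j\le0$. Therefore, almost surely,
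$$\limsup_{n\to\infty}\frac1n\log\Theta_n(B_\tau)\le2\inf_jH_j-2\kappa_\tau\pi(O)<0,$$
where $\pi(O)>0$ because $\gamma$ is exhaustive.

By Lemma 2.3, the set $\{M:\bar\rho(M,\mathcal T)>\epsilon\}$ is covered by finitely many $B_\tau$ with $\mathcal T\in A_\tau$. This completes the proof. $\diamond$

If $\mathcal G$ is entropy dominated by $\lambda\in\mathcal P(\mathbb U)$, then $H=D(\gamma\|\lambda)<\infty$ for every $\gamma\in\mathcal G$. This completes the proof of Theorem 4.1.

### 4.3. Sharp thresholds

Call a family of policies *admissible* if every regular class, with any fixed initial law, has a prior that identifies it under all policies in the family.

**Corollary 4.4.**

*(i) If $\mathbb U$ is finite, the family of all exhaustive stationary policies is admissible. If $\mathbb U$ is infinite, even the family of all full-support laws in $\mathcal P(\mathbb U)$ is not admissible.*

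*(ii) Let $\mathbb U=[0,1]$ and $p>0$. The family of full-support laws with a Lebesgue density $g$ satisfying $\int g(\log^+g)^p<\infty$ is admissible if and only if $p\ge1$.*

*(iii) Let $\lambda_0\in\mathcal P(\mathbb U)$ have full support, let $0<\eta<1$, and let $A\subset\mathbb U$ be nonempty and Borel. The family $\{(1-\eta)\delta_u+\eta\lambda_0:u\in A\}$ is admissible if and only if $A$ is countable.*

**Proof.** The full-support laws form a $G_\delta$ subset of $\mathcal P(\mathbb U)$. The families in (ii) and (iii) are continuous images of Borel subsets of $L^1$ and $\mathbb U$, respectively. All three families of action laws are therefore analytic, and Theorem 4.1 applies to them.

(i) If $\mathbb U$ is finite, apply Theorem 4.3 with $\lambda$ uniform, so that $H\le\log|\mathbb U|$.

If $\mathbb U$ is infinite, fix any $\lambda$ and choose distinct points $u_k$ with $\lambda(\{u_k\})\le\exp(-2^k)$. Any full-support law $\gamma\ge\sum_{k\ge1}2^{-k-1}\delta_{u_k}$ satisfies
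$$D(\gamma\|\lambda)\ge\sum_{k\ge1}2^{-k-1}\big(2^k-(k+1)\log2\big)-1=\infty.$$

(ii) For $p\ge1$, Lebesgue measure entropy dominates the family.

For $p<1$, fix $\lambda$, and let $h$ be the density of its absolutely continuous part. The set $\{h\le2\}$ has Lebesgue measure at least $1/2$. It therefore contains disjoint sets $E_i$, $i\ge1$, of measure $3e^{-i}/(\pi^2i^2)$. The probability density
$$g=\tfrac12+\sum_ie^i\mathbf 1_{E_i}$$
belongs to the family, because $\sum_ii^{p-2}<\infty$. Its relative entropy with respect to $\lambda$ is infinite, because $\sum_ii^{-1}=\infty$.

(iii) A dominating measure must have an atom at every point of $A$, so $A$ must be countable. Conversely, every countable family is entropy dominated. $\diamond$

## 5. Concluding Remarks

For regular classes, the Bayesian identifiability theorem of [14] can be improved from prior-almost every kernel to every kernel, with exponential convergence, provided that the prior is adapted to the exploration. For analytic families of state-independent policies, entropy domination is exactly what this requires. Empirical learning is subject to no such restriction.

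The results have several limits. The priors are carried by the candidate class, as in [14], and the prior of Theorem 4.3 is not explicit. The criterion concerns almost sure identification, and we do not determine its analogue for convergence in probability. The general lower bound gives a posterior that returns to a wrong kernel infinitely often. Convergence to a wrong kernel, and joint continuity of the densities, are proved only for the class of Section 3.

## Appendix: Proof of Lemma 2.2

Write $\mathcal G=G(S)$, where $S$ is a complete separable metric space and $G$ is continuous.

**Step 1** [*Removing the dominated part*]. We use a standard argument for $\sigma$-ideals; compare [18]. Let $S_0$ be the union of all open sets whose image under $G$ is entropy dominated. Countably many of these sets cover $S_0$, so $G(S_0)$ is entropy dominated. Hence $S'=S\setminus S_0$ is closed and nonempty.

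If an open set $W$ meets $S'$, then $G(W\cap S')$ is not entropy dominated. Otherwise $G(W)\subset G(W\cap S')\cup G(S_0)$ would be entropy dominated, which would force $W\subset S_0$.

**Step 2** [*The tree*]. We construct nonempty, relatively open sets $W_v\subset S'$, starting with $W_\emptyset=S'$. Given $W_v$, apply Lemma 2.1 to $G(W_v)$ with $K=K_v$. This gives points $s_1,\dots,s_{m_v}\in W_v$, functions $\varphi_{vi}$, and a convex combination $\nu_v$ of the laws $G(s_i)$, such that
$$\int\varphi_{vi}\,dG(s_i)=K_v,\qquad\int e^{\varphi_{vi}}\,d\nu_v\le2.$$

Choose a relatively open neighborhood $W_{vi}$ of $s_i$, of diameter at most $2^{-|v|}$, whose closure lies in $W_v$. By continuity of $G$, we may take it so small that
$$\Big|\int h\,dG(s)-\int h\,dG(s_i)\Big|\le1$$
for all $s\in W_{vi}$ and all $h\in\{\varphi_{vj},e^{\varphi_{vj}}:j\le m_v\}$.

For a branch $\sigma$, completeness gives a point $s_\sigma$ that lies in $W_v$ for every $v\prec\sigma$. Put $\gamma_\sigma=G(s_\sigma)\in\mathcal G$.

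**Step 3** [*The two properties*]. Property (i) follows from the choice of $W_{vi}$.

For (ii), note that $\int R\,d\nu_v\le2$. Since $\nu_v$ is a convex combination of the laws $G(s_i)$, some $i$ has $\int R\,dG(s_i)\le2$. The choice of $W_{vi}$ then gives $\int R\,d\gamma_\sigma\le3$ for every $\sigma\succ vi$. $\diamond$

## References

[1] P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Annals of Statistics*, 14:1–26, 1986.

[2] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, 1949.

[3] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[4] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[5] D. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case, I and II. *Annals of Mathematical Statistics*, 34:1386–1403, 1963, and 36:454–456, 1965.

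[6] D. Fudenberg and K. He. Patient learning in endogenous environments. arXiv:2611.37896, 2026.

[7] S. Ghosal and Y. Tang. Bayesian consistency for Markov processes. *Sankhyā*, 68:227–239, 2006.

[8] L. Györfi, I. Páli, and E. C. van der Meulen. There is no universal source code for an infinite source alphabet. *IEEE Transactions on Information Theory*, 40:267–271, 1994.

[9] D. Haussler. A general minimax result for relative entropy. *IEEE Transactions on Information Theory*, 43:1276–1280, 1997.

[10] J. C. Kieffer. A unified approach to weak universal source coding. *IEEE Transactions on Information Theory*, 24:674–682, 1978.

[11] B. J. K. Kleijn and Y. Y. Zhao. Criteria for posterior consistency. arXiv:1308.1263, 2013.

[12] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[13] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

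[14] O. Mrani-Zentar and S. Yüksel. Kernel metrics and learning for Borel MDPs: Identifiability and adaptive control. arXiv:2503.11058.

[15] Y. Ritov, P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn. The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science*, 29:619–639, 2014.

[16] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

[17] L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

[18] S. Solecki. Covering analytic sets by families of closed sets. *Journal of Symbolic Logic*, 59:1022–1031, 1994.

[19] S. Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32:2028–2043, 2004.
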